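\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\let\leq\leqslant
\let\geq\geqslant
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}

\title[Online maintenance scheduling in a railway corridor]{Online maintenance scheduling in a
  railway corridor and the arithmetic Kakeya problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Maintenance jobs in a railway corridor are to be scheduled so that few train paths are
  cancelled. We ask how much is lost when the jobs are not known in advance. Suppose that every time
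  window is at most $\lambda$ times the larger of the processing time and the headway. With one
  speed in each direction, the optimal competitive ratio is $\Theta(\sqrt\lambda)$. For any fixed
  set of two or more rational velocities it is $\lambda^{1/\sigma+o(1)}$, where $\sigma$ is the
  Katz--Tao sum-difference exponent of the reciprocal velocities. Hence the arithmetic Kakeya
  conjecture is equivalent to a statement about online scheduling. We also prove that the offline
  problem is NP-hard to approximate within a factor of order $\sqrt\lambda/\log\lambda$. For two
  velocities, our online algorithm is therefore optimal up to a logarithmic factor even among
  polynomial time offline algorithms, unless $\mathrm P=\mathrm{NP}$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Work on a railway line closes a piece of track, and the trains that would have used it cannot run. A
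cancelled train leaves a gap in the traffic along the whole line, so other jobs can use the same gap
at other locations. An infrastructure manager would like to exploit this, but requests for track
access arrive throughout the year, and each has to be answered before the later ones are known. One
response is to reserve a regular pattern of maintenance windows in advance~\cite{LJ}.

We study this situation in the model of Eskandarzadeh, Kalinowski and Waterer~\cite{EKW}. Trains
traverse a corridor at constant speed and regular intervals, every job has a location, a processing
time and a time window, and the cost of a schedule is the number of train paths it cancels. We ask
for the best competitive ratio of an online algorithm, and how it depends on the speeds of the
trains. The relevant parameter is the flexibility $\lambda$, which is roughly the largest ratio of
window length to processing time. In the corridor of~\cite{EKW} the answer is
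$\Theta(\sqrt\lambda)$. If there are more classes of trains, the answer depends on the arithmetic of
their speeds: it is $\lambda^{1/\sigma+o(1)}$, where $\sigma$ is the associated sum-difference
exponent from additive combinatorics.

The closest earlier work is~\cite{EKW}, which treats the offline problem. It proves NP-completeness
and gives polynomial time algorithms for special cases, including unidirectional traffic. That case
is a form of busy time scheduling with unbounded capacity~\cite{KSST}, for which there is a
$5$-competitive online algorithm~\cite{KK}; see~\cite{LKT} for recent results. We are not aware of
earlier bounds on the competitive ratio when train paths cross.

A second line of research concerns sum-difference exponents, which Bourgain~\cite{Bou} and Katz and
Tao~\cite{KT99,KT02} used to bound the dimension of Kakeya sets. The arithmetic Kakeya conjecture
states that their infimum is $1$. It implies that Kakeya sets in $\mathbb R^d$ have full upper
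Minkowski dimension for every $d$. Green and Ruzsa~\cite{GR} give several equivalent forms, and we
adapt one of their arguments. Tao~\cite{Tao} studies the exponents for a bounded number of slopes.
Bakshi et al.~\cite{BCKKW} recently connected a version of the conjecture to linear hashing.

The third related topic is the hardness of label cover problems. Our offline lower bound starts from
the $2$-to-$1$ games theorem~\cite{DKKMS,KMS}, used in place of the unique games conjecture as
in~\cite{BK}. We modify the test of Khot, Kindler, Mossel and O'Donnell~\cite{KKMO} for difference
equations so that short lists of labels satisfy almost all equations.

Section~\ref{sec:problem} describes the model. In Section~\ref{sec:algorithm} we give a
deterministic online algorithm for arbitrary jobs (Theorem~\ref{thm:upper}). In
Section~\ref{sec:lower} we prove the matching lower bound for randomised algorithms
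(Theorem~\ref{thm:lower}) and draw the consequences. Section~\ref{sec:offline} shows that it is
NP-hard to approximate the offline problem within a factor of order $\sqrt\lambda/\log\lambda$
(Theorem~\ref{thm:hard}).

\section{Problem description}\label{sec:problem}
The corridor is the interval $[0,L]$, and the headway is our unit of time. There are $k\geq2$
\emph{classes} of trains. Class $i\in[k]=\{1,\dots,k\}$ has a \emph{pace} $c_i$, which is the
reciprocal of its signed velocity, and a rational phase $\theta_i\in[0,1)$. Its path with
\emph{index} $x\in\Z$ is the segment
\[\ell^i_x=\{(t,y)\,:\,t=x+\theta_i+c_iy,\ 0\leq y\leq L\}.\]
The paces are fixed distinct nonzero rationals, and we choose the unit of length so that they are
integers. We put $\kappa=1+\max_i\lvert c_i\rvert\geq 2$. Implied constants may depend on the paces,
but not on $L$, the phases or the jobs. The corridor of~\cite{EKW} is the case $(c_1,c_2)=(1,-1)$.
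By taking $x\in\Z$ we assume that the timetable runs throughout the planning period. Our lower
bounds use finitely many paths, so they also hold for the finite timetables of~\cite{EKW}.

A job $j$ has a release time $r_j$, a deadline $d_j$, a processing time $p_j$ and a location
$[l^s_j,l^e_j]\subseteq[0,L]$, all given by rational numbers. A start time $s$ is \emph{feasible} if
$r_j\leq s\leq d_j-p_j$, and it \emph{cancels} the paths that meet $[s,s+p_j]\times[l^s_j,l^e_j]$.
Jobs may overlap. A schedule assigns a feasible start time to every job, its cost is the number of
paths cancelled by at least one job, and $\OPT$ is the minimum cost. For $\lambda\geq1$, an instance
has \emph{flexibility at most $\lambda$} if
\[d_j-r_j\leq\lambda\max\{p_j,1\}\qquad\text{for all jobs }j.\]

There are two natural online models. In the \emph{booking model} the jobs arrive in an arbitrary
order, and each start time must be fixed on arrival. In the \emph{real-time model} job $j$ is
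revealed at time $r_j$, and the algorithm may wait before deciding to start it. Every booking
algorithm is a real-time algorithm. We prove the upper bound in the booking model and the lower
bound in the real-time model, so both bounds hold in both models. An algorithm is
\emph{$\alpha$-competitive} on a family of instances if its expected cost on each of them is at most
$\alpha\,\OPT$.

\begin{definition}
  Let $\pi_i(t,y)=t-c_iy$. The \emph{sum-difference exponent} of the paces is the least number
  $\sigma$ such that every finite nonempty set $G\subseteq\Z^2$ satisfies
  \begin{equation}\label{eq:SD}
    \lvert\{y\,:\,(t,y)\in G\text{ for some }t\}\rvert\leq\max_{i\in[k]}\lvert\pi_i(G)\rvert^{\sigma}.
  \end{equation}
\end{definition}
In the notation of~\cite{Tao}, $\sigma=\mathrm{SD}(\{-c_1,\dots,-c_k\};\infty)$. We have
$1\leq\sigma\leq2$, where the upper bound holds because two projections determine a point.

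Both lower bounds use jobs of the following kind. Fix a rational $\eta$ with
$0<\eta<1-\max_i\theta_i$. The \emph{lattice job} with base $(T,Y)\in\Z^2$ and integer width
$q\geq1$ has processing time $1$, location $\{Y\}$ and time window $[T-\eta,T+q-\eta]$. We allow
negative $T$ and $Y$, since the whole instance can be translated by an integer vector and $L$ can be
taken large. A \emph{selection} chooses for each lattice job a point $(T+t,Y)$ with
$t\in\{0,\dots,q-1\}$. This point \emph{uses} the index $\pi_i(T+t,Y)$ in class $i$. The cost of the
selection is the number of distinct indices used, summed over the classes.

\begin{lemma}\label{lem:lattice}
  For lattice jobs, every selection gives a schedule of the same cost. Rounding up the start times
  of any schedule gives a selection of at most twice the cost.
\end{lemma}
\begin{proof}
  For an integer $t'$, the path of class $i$ with index $\pi_i(t',Y)$ passes $Y$ at time
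  $t'+\theta_i$. It is the only path of its class cancelled by the start time $t'-\eta$, which
  proves the first claim. For any start time $s$, the interval $[s,s+1]$ contains
  $\lceil s\rceil+\theta_i$ or $\lceil s\rceil-1+\theta_i$. So whenever the rounded selection uses
  index $x$ in class $i$, the schedule cancels $\ell^i_x$ or $\ell^i_{x-1}$.
\end{proof}

We record two facts for later use. First,
\begin{equation}\label{eq:offset}
  \lvert\pi_i(t,y)\rvert<\kappa q\qquad\text{for }t,y\in\{0,\dots,q-1\},
\end{equation}
and each residue class modulo $q$ has at most $2\kappa$ elements in this range. Second, let
$C=\lvert c_1\cdots c_k\rvert$ and $\mathbf v_i=(C,C/c_i)\in\Z^2$. The vector $\mathbf v_i$ points
along the paths of class $i$, that is, $\pi_i(\mathbf v_i)=0$. For each $i$, the integers
$\pi_i(\mathbf v_1),\dots,\pi_i(\mathbf v_k)$ are distinct and have absolute value at most
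$\kappa C$.

\section{An online algorithm}\label{sec:algorithm}
The algorithm places jobs according to periodic patterns. A pattern marks a few paths of each class
so that, at every location and in every period, there is a time at which all the passing trains are
marked.

\subsection{Patterns}
\begin{definition}
  A \emph{pattern} with base $b\geq2$ is a map $\tau:\{0,\dots,b-1\}\to\Z$. Its \emph{size} is
  $m=\max_i\lvert\{\tau(y)-c_iy\,:\,0\leq y<b\}\rvert$, and its \emph{exponent} is
  $\gamma=\log m/\log b$.
\end{definition}
Note that $m\geq2$, because $c_1\neq c_2$.

\begin{example}\label{ex:two}
  Let $k=2$ and $b=4$. For $y=y_0+2y_1$ with $y_0,y_1\in\{0,1\}$, put $\tau(y)=c_1y_0+2c_2y_1$. Then
  $\tau(y)-c_1y=2(c_2-c_1)y_1$ and $\tau(y)-c_2y=(c_1-c_2)y_0$. This pattern has size $2$ and
  exponent $1/2$. Its graph also shows that $\sigma=2$ for $k=2$.
\end{example}

The proof of the next lemma follows Green and Ruzsa~\cite[Section~2]{GR}.

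\begin{lemma}\label{lem:pattern}
  For every $\varepsilon>0$ there is a pattern with exponent at most $1/\sigma+\varepsilon$.
\end{lemma}
\begin{proof}
  By the minimality of $\sigma$, there is a set $G\subseteq\Z^2$ of $g\geq2$ points with distinct
  second coordinates such that $m_0=\max_i\lvert\pi_i(G)\rvert$ satisfies
  $\log m_0/\log g<1/\sigma+\varepsilon$. Let $b$ be a prime with $g^N\leq b\leq2g^N$, where $N$ is
  so large that the second coordinates remain distinct modulo $b$. Choose $\alpha\in\Z_b^N$
  uniformly at random, and let $H\subseteq\Z_b^2$ be the image of $G^N$ under the map
  $(P_1,\dots,P_N)\mapsto\sum_\nu\alpha_\nu P_\nu$. By linearity, $\lvert\pi_i(H)\rvert\leq m_0^N$
  for all $i$.

  The images of two distinct elements of $G^N$ have the same second coordinate with probability
  $1/b$. Hence for some $\alpha$ this happens for at most $2g^N$ ordered pairs, counting pairs of
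  equal elements. By the Cauchy--Schwarz inequality, $H$ then has at least $g^N/2\geq b/4$ distinct
  second coordinates. The union of $\lceil4\ln b\rceil$ independent random translates of $H$ misses
  a given second coordinate with probability at most $(3/4)^{4\ln b}<1/b$. So some such union $H'$
  misses none.

  For $0\leq y<b$, choose $\tau(y)\in\{0,\dots,b-1\}$ with $(\tau(y),y)\in H'$.
  By~\eqref{eq:offset}, the size of $\tau$ is at most $2\kappa\lceil4\ln b\rceil m_0^N$. Its exponent
  is therefore at most $\log m_0/\log g+o(1)$ as $N\to\infty$.
\end{proof}

For the rest of this section we fix a pattern $\tau$ with base $b$, size $m$ and exponent $\gamma$.
Implied constants may depend on it.

\begin{lemma}\label{lem:digits}
  For every integer $\nu\geq0$ there are sets $K_{1,\nu},\dots,K_{k,\nu}$, each consisting of at
  most $m^\nu$ residues modulo $b^\nu$, with the following property. Given $y\in\Z$, one can compute
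  a residue $t$ modulo $b^\nu$ such that $t-c_iy\in K_{i,\nu}$ for all $i$, in time polynomial in
  $\nu$ and the length of $y$.
\end{lemma}
\begin{proof}
  Write $y\equiv\sum_{\mu<\nu}y_\mu b^\mu\pmod{b^\nu}$ with digits $0\leq y_\mu<b$, and take
  $t=\sum_{\mu<\nu}\tau(y_\mu)b^\mu$. Then
  $t-c_iy\equiv\sum_{\mu<\nu}(\tau(y_\mu)-c_iy_\mu)b^\mu$, and each summand takes at most $m$
  values.
\end{proof}

\subsection{Scheduling arbitrary jobs}
For a job $j$, let $z_j=d_j-r_j-p_j$ be its slack, and let $w_j=p_j+l^e_j-l^s_j$. The job is
\emph{long} if $w_j\geq1$, and \emph{short} otherwise. Its \emph{scale} $u_j$ is the largest power
of two that is at most $\max\{w_j,1\}$.

The indices that a start time $s$ cancels in class $i$ are the integers in a closed interval which
contains $s-\theta_i-c_il^s_j$. The length of this interval is
$p_j+\lvert c_i\rvert(l^e_j-l^s_j)$, which lies between $w_j$ and $2\kappa u_j$. In particular, a
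long job always cancels at least $u_j$ paths of every class. A short job may be able to avoid some
classes.

We give each job a feasible start time $\bar s_j$, its \emph{anchor}. If $z_j<u_j$, then
$\bar s_j=r_j$. Otherwise, let $\nu_j$ be the largest integer with $b^{\nu_j}u_j\leq z_j$, and let
$y_j=\lfloor l^s_j/u_j\rfloor$. The residue class that Lemma~\ref{lem:digits} provides for $\nu_j$
and $y_j$ contains exactly one integer $t_j$ with $r_j\leq u_jt_j<r_j+b^{\nu_j}u_j$. We put
$\bar s_j=u_jt_j$.

Call a start time $s$ for job $j$ \emph{near} if it is feasible and $\lvert s-\bar s_j\rvert\leq1$.
Let $Z_{j,i}$ be the set of paths of class $i$ that are cancelled by some near start time, and let
$Z_j=\bigcup_iZ_{j,i}$. Every $\ell^i_x\in Z_{j,i}$ satisfies
\begin{equation}\label{eq:zone}
  \lvert x-(\bar s_j-c_il^s_j)\rvert\leq2+2\kappa u_j\leq3\kappa u_j,
\end{equation}
and if $z_j\geq u_j$ it follows that
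\begin{equation}\label{eq:marked}
  \lvert x-u_j(t_j-c_iy_j)\rvert\leq4\kappa u_j.
\end{equation}

The algorithm maintains a set $X$ of reserved paths, which is initially empty. It treats an arriving
job $j$ as follows.
\begin{enumerate}
\item If $j$ is long, start it at $\bar s_j$.
\item If $j$ is short and some near start time cancels no path outside $X$, use that start time.
\item Otherwise, add $Z_j$ to $X$ and start $j$ at $\bar s_j$.
\end{enumerate}
For a short job, the set of cancelled paths changes at only $O(1)$ near start times, so the test in
step~(2) takes polynomial time.

Fix an optimal schedule $(s^*_j)$. Let $Z^*$ be the union of the sets $Z_{j,i}$ over all pairs
$(j,i)$ such that job $j$ cancels a path of class $i$ in this schedule.

\begin{lemma}\label{lem:charge}
  If the flexibility is at most $\lambda$, then $\lvert Z^*\rvert=O(\lambda^\gamma)\,\OPT$.
\end{lemma}
\begin{proof}
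  Fix a class $i$, and split the indices that the optimal schedule cancels in this class into
  maximal runs of consecutive integers. The indices cancelled by one job lie in a single run.
  Consider a run of cardinality $a$, and let $J$ be the set of jobs that cancel an index in it. It
  suffices to show that $\bigl\lvert\bigcup_{j\in J}Z_{j,i}\bigr\rvert=O(\lambda^\gamma a)$.

  Every $j\in J$ has $u_j\leq a$. By~\eqref{eq:zone} and $\lvert s^*_j-\bar s_j\rvert\leq z_j$, the
  indices of the paths in $Z_{j,i}$ are within distance $z_j+6\kappa u_j$ of the run. So the jobs
  with $z_j<a$ contribute $O(a)$ paths altogether.

  The remaining jobs have $z_j\geq a\geq u_j$, and we group them by the pair $(u,\nu)=(u_j,\nu_j)$.
  Within a group we have $a\leq z_j<b^{\nu+1}u$, so all its indices lie in one interval of length
  $O(b^\nu u)$. By~\eqref{eq:marked}, each of them is within distance $4\kappa u$ of a number $ux'$,
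  where $x'$ is an integer whose residue lies in $K_{i,\nu}$. These integers $x'$ are confined to an
  interval of length $O(b^\nu)$, so there are $O(m^\nu)$ of them. The group therefore contributes
  $O(m^\nu u)$ paths.

  Finally, $u$ ranges over the powers of two up to $a$, and $b^\nu\leq z_j/u_j\leq2\lambda$ because
  $u_j>\max\{p_j,1\}/2$. Thus $m^\nu\leq(2\lambda)^\gamma$. The sums over $u$ and $\nu$ are both
  geometric, and the total is $O(\lambda^\gamma a)$.
\end{proof}

\begin{theorem}\label{thm:upper}
  For every $\varepsilon>0$ there is a deterministic polynomial time booking algorithm which, for
  all $\lambda$, is $O_\varepsilon(\lambda^{1/\sigma+\varepsilon})$-competitive on instances of
  flexibility at most $\lambda$. For $k=2$ there is one that is $O(\sqrt\lambda)$-competitive.
\end{theorem}
\begin{proof}
  By Example~\ref{ex:two} and Lemmas~\ref{lem:pattern} and~\ref{lem:charge}, it suffices to show
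  that the algorithm cancels $O(\lvert Z^*\rvert)$ paths. A long job meets every class in the
  optimal schedule, so the paths cancelled in step~(1) belong to $Z^*$. The paths cancelled by short
  jobs belong to the final set $X$, and by~\eqref{eq:zone} each execution of step~(3) adds $O(1)$
  paths to $X$.

  Suppose that step~(3) is executed for job $j$. Moving $s^*_j$ towards $\bar s_j$ in steps of
  length one, we reach a near start time $s$. The timetable has period one, so $s$ and $s^*_j$
  cancel paths of the same classes. Hence the set $R$ of paths cancelled by $s$ is contained in
  $Z_j\cap Z^*$. Since step~(2) failed, $R\not\subseteq X$ before the step, while $R\subseteq X$
  afterwards. So $\lvert X\cap Z^*\rvert$ increases, and step~(3) is executed at most
  $\lvert Z^*\rvert$ times.
\end{proof}

\section{A matching lower bound}\label{sec:lower}
Inequality~\eqref{eq:SD} says that a few cancelled paths cannot accommodate a job at a random
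location. We will make an online algorithm pay for this in about $\lambda^{1/\sigma}$ successive
stages, while an offline schedule uses the same paths in every stage. This general scheme is
familiar from the online Steiner tree problem~\cite{IW}. The task here is to realise it with
straight paths in $k$ prescribed directions.

Let $q\geq2$ be an integer, and put
\[S=\lfloor(q/2)^{1/\sigma}\rfloor,\qquad M=4\kappa Cq.\]
For a word $\omega\in[k]^S$ let $P_\omega=-\sum_{\mu=1}^SM^\mu\mathbf v_{\omega_\mu}$. The
\emph{block} $B(\omega,i)$ consists of the indices $\pi_i(P_\omega)+x$ of class $i$ with
$\lvert x\rvert<\kappa q$, and we call $x$ the \emph{offset} of such an index. For
$\omega\neq\omega'$, the difference $\pi_i(P_\omega)-\pi_i(P_{\omega'})$ has the form
$\sum_{\mu\geq1}a_\mu M^\mu$, where the integers $a_\mu$ are not all zero and
$\lvert a_\mu\rvert\leq2\kappa C<M$. It is therefore a nonzero multiple of $M$. So the blocks of
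each class are pairwise disjoint, and there are $k^{S+1}$ blocks in total.

For $\mathbf y=(y_1,\dots,y_S)\in\{0,\dots,q-1\}^S$ we define an instance $I(\mathbf y)$ with $S$
stages. Stage $\nu$ has one job for each of the $k^{S-1}$ partial words
$\omega=(\omega_\mu)_{\mu\neq\nu}$. It is the lattice job of width $q$ with base
\[(0,y_\nu)-\sum_{\mu\neq\nu}M^\mu\mathbf v_{\omega_\mu}.\]
Let $\omega[i]$ be the word obtained by putting the letter $i$ in position $\nu$. The base equals
$P_{\omega[i]}+M^\nu\mathbf v_i+(0,y_\nu)$ for every $i$, and $\pi_i(\mathbf v_i)=0$. Hence the
choice $t\in\{0,\dots,q-1\}$ for this job uses
\begin{equation}\label{eq:uses}
  \text{the offset $t-c_iy_\nu$ in the block $B(\omega[i],i)$, for each }i\in[k].
\end{equation}
In particular, each block is used by at most one job of each stage.

All bases in stage $\nu$ have the time coordinate $CM^\nu-C\sum_{\mu=1}^SM^\mu$. Consecutive values
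differ by more than $q$, so the deadlines of each stage precede the release times of the next.

\begin{lemma}\label{lem:offline}
  For every $\mathbf y$, the instance $I(\mathbf y)$ has $\OPT\leq2\kappa k^{S+1}$.
\end{lemma}
\begin{proof}
  For the job $\omega$ of stage $\nu$, choose
  $t\equiv-\sum_{\mu\neq\nu}c_{\omega_\mu}y_\mu\pmod q$. With $\omega'=\omega[i]$, the offset that
  it uses in $B(\omega',i)$ is
  \[t-c_iy_\nu\equiv-\sum_{\mu=1}^Sc_{\omega'_\mu}y_\mu\pmod q.\]
  This residue depends on the block, but not on the stage. So at most $2\kappa$ indices are used in
  each block, and Lemma~\ref{lem:lattice} applies.
\end{proof}

\begin{lemma}\label{lem:online}
  If $\mathbf y$ is uniformly random, then every deterministic real-time algorithm has expected cost
  at least $Sk^{S-1}/4$ on $I(\mathbf y)$.
\end{lemma}
\begin{proof}
  Round the schedule of the algorithm to a selection as in Lemma~\ref{lem:lattice}. Fix a stage
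  $\nu$ and condition on $y_1,\dots,y_{\nu-1}$. This determines the selection for all earlier
  stages, because their jobs are finished before stage $\nu$ is revealed. Consider a job $\omega$ of
  stage $\nu$, and let $A_i$ be the set of offsets used in $B(\omega[i],i)$ in earlier stages. Then
  $\lvert A_i\rvert\leq S$. By~\eqref{eq:SD}, the set
  \[G=\{(t,y)\in\{0,\dots,q-1\}^2\,:\,t-c_iy\in A_i\text{ for all }i\}\]
  has at most $S^\sigma\leq q/2$ distinct second coordinates. With probability at least $1/2$, the
  number $y_\nu$ is not one of them. In that case, by~\eqref{eq:uses}, every choice of $t$ uses a
  new index. Different jobs of one stage use different blocks, so the selection has expected cost at
  least $Sk^{S-1}/2$. The schedule costs at least half as much.
\end{proof}

\begin{theorem}\label{thm:lower}
  Every randomised real-time algorithm has competitive ratio $\Omega(\lambda^{1/\sigma})$ on
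  instances of flexibility at most $\lambda$. This holds even if every job has processing time one
  and occupies a single point of the corridor.
\end{theorem}
\begin{proof}
  Let $\lambda\geq2$ and $q=\lfloor\lambda\rfloor$. Averaging Lemma~\ref{lem:online} over the random
  bits of the algorithm, we find a fixed $\mathbf y$ for which the expected cost is at least
  $Sk^{S-1}/4$. By Lemma~\ref{lem:offline}, this is at least $S/(8\kappa k^2)$ times the optimum.
\end{proof}

\begin{remark}
  The number $M$ can be increased freely. So the bound is unchanged if every job is announced a
  fixed amount of time before its release.
\end{remark}

\begin{corollary}\label{cor:main}
  In both online models, and with or without randomisation, the optimal competitive ratio for
  flexibility at most $\lambda$ is $\lambda^{1/\sigma+o(1)}$ as $\lambda\to\infty$. For $k=2$ it is
  $\Theta(\sqrt\lambda)$.\hfill$\qed$
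\end{corollary}

Sum-difference exponents are invariant under projective transformations of the slopes~\cite{Tao}.
Any set of at least two slopes, together with an output slope, can be transformed so that the output
slope is $\infty$ and the others are nonzero integers. So every such exponent is the number $\sigma$
for some set of paces, and we obtain the following.

\begin{corollary}\label{cor:kakeya}
  The arithmetic Kakeya conjecture holds if and only if for every $\varepsilon>0$ there is a set of
  paces for which no online algorithm is $O(\lambda^{1-\varepsilon})$-competitive.\hfill$\qed$
\end{corollary}

The bound $\inf\sigma\leq1.67513\ldots$ of Katz and Tao~\cite{KT02} gives paces with competitive
ratio $\Omega(\lambda^{0.596})$.

\begin{example}
  Add to the corridor of~\cite{EKW} a class of up-trains running at one third of the speed, so that
  the paces are $-1$, $1$ and $3$. The projections $t+y$ and $t-3y$ have sum $2(t-y)$ and difference
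  $4y$. Hence $\sigma$ is the classical exponent $\mathrm{SD}(\{0,1,\infty\};-1)$ of~\cite{KT99}.
  The bounds $1.77898\leq\sigma\leq1.82635$ from~\cite{Lemm,Far} place the exponent of the
  competitive ratio between $0.547$ and $0.563$.

  More generally, let $k=3$, and write $(c_3-c_1)/(c_2-c_1)=a/a'$ in lowest terms.
  By~\cite[Theorem~1.3]{Tao}, the exponent is
  $\frac12+\Theta\bigl(1/\log(2+\lvert a\rvert+\lvert a'\rvert)\bigr)$, with absolute constants. A
  third velocity thus always increases the exponent, and the increase is substantial only when the
  paces satisfy a simple linear relation.
\end{example}

\section{The offline case}\label{sec:offline}
We now show that, for two velocities, knowing all jobs in advance is of little help to a polynomial
time algorithm in the worst case. We reduce from the following problem, which is a special case of
Min-Rep (see~\cite{Man}).

\begin{definition}
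  A \emph{difference system} over $\Z_q$ is a bipartite multigraph with a residue $g_e\in\Z_q$ on
  every edge $e=uv$, where $u$ is the left end. A labelling $f$ of the vertices by residues
  \emph{satisfies} $e$ if $f(u)-f(v)=g_e$. The \emph{value} of the system is the largest fraction of
  edges satisfied by a labelling. Lists $A_w\subseteq\Z_q$, one for each vertex $w$, \emph{cover}
  $e$ if $g_e\in A_u-A_v$.
\end{definition}

\subsection{Difference systems}
We use two known results. A \emph{$2$-to-$1$ game} is a bipartite multigraph with a map
$\varphi_e:[2R]\to[R]$ on every edge, under which each element of $[R]$ has two preimages. Its value
is the largest fraction of edges $e=uv$ with $\varphi_e(a_u)=a_v$, over all choices of labels
$a_u\in[2R]$ on the left and $a_v\in[R]$ on the right.

\begin{proposition}[\cite{DKKMS,KMS}]\label{prop:games}
  For every $\varepsilon>0$ there is an $R$ for which it is NP-hard to distinguish $2$-to-$1$ games
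  of value at least $1-\varepsilon$ from those of value at most $\varepsilon$.
\end{proposition}

Let $\Omega$ be a finite set with the uniform measure. For $F:\Omega^n\to[0,1]$, let
$I_a^{\leq d}(F)\geq0$ be the influence of coordinate $a$ on the part of $F$ of degree at most $d$,
as in~\cite[Definition~2.5]{DMR}. We need only that $\sum_aI_a^{\leq d}(F)\leq d$, and that
permuting the coordinates permutes the influences.

\begin{proposition}[{\cite[Theorem~3.1]{DMR}}]\label{prop:DMR}
  Let $\mathcal N$ be a symmetric Markov operator on $\Omega$, and let $\rho<1$ be the largest
  absolute value of its nontrivial eigenvalues. For every $\xi>0$ there are $\zeta>0$ and $d$ such
  that the following holds for all $n$. If $F,F':\Omega^n\to[0,1]$ both have mean $\mu$, and
  $\min\{I_a^{\leq d}(F),I_a^{\leq d}(F')\}<\zeta$ for all $a$, then
  \[\langle F,\mathcal N^{\otimes n}F'\rangle\leq\mu^{2/(1+\rho)}+\xi.\]
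\end{proposition}
The main term in~\cite{DMR} is the Gaussian noise stability of a half-line of measure $\mu$. It is
at most $\mu^{2/(1+\rho)}$ by Gaussian hypercontractivity~\cite[Chapter~11]{OD}.

Fix an integer $q\geq3$, and let $h=\lceil\ln q\rceil\geq2$. In the following variant of the test
from~\cite{KKMO}, each label of the game is represented by $h$ symbols, and the noise always
preserves one of them.

\begin{lemma}\label{lem:longcode}
  For every $\varepsilon>0$ it is NP-hard to distinguish between difference systems over $\Z_q$
  \begin{enumerate}
  \item in which lists of size at most $2h$ cover at least a fraction $1-\varepsilon$ of the edges,
    and
  \item whose value is at most $10/q$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $\Omega=\Z_q^h$, and let $\mathcal N$ keep one uniformly chosen entry and resample the others
  uniformly. This operator is symmetric. A nontrivial character of $\Omega$ has eigenvalue $1/h$ if
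  it depends on one entry, and eigenvalue $0$ otherwise. Take $\zeta$ and $d$ from
  Proposition~\ref{prop:DMR} with $\rho=1/h$ and $\xi=q^{-2}$. We reduce from
  Proposition~\ref{prop:games} with the parameter
  $\varepsilon'=\min\{\varepsilon,\zeta^2/(qd^2)\}$.

  For every edge $e$ of the game, choose a permutation $\psi_e$ of $[2R]$ with
  $\psi_e(a)\in\{\varphi_e(a),\varphi_e(a)+R\}$ for all $a$. View $x\in\Omega^{2R}$ as a matrix with
  $2R$ rows and $h$ columns. Let $x^e$ be the matrix whose row $a$ is row $\psi_e(a)$ of $x$, and
  let $x^\circ$ be obtained by subtracting $x_{11}$ from all entries of $x$.

  The vertices of the difference system are the pairs $(w,x^\circ)$, where $w$ is a vertex of the
  game. For every edge $e=uv$ of the game, consider the experiment of choosing $x$ uniformly and
  applying $\mathcal N$ independently to its rows to obtain $x'$. It has a constant number of
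  equally likely outcomes. For each outcome, join $(u,(x^e)^\circ)$ to $(v,(x')^\circ)$ by an edge
  with residue $x'_{11}-x^e_{11}$.

  Suppose that labels $(a_w)$ satisfy a fraction $1-\varepsilon'$ of the game. Let the list of
  $(u,x^\circ)$ consist of the entries in row $a_u$ of $x^\circ$, and let the list of $(v,x^\circ)$
  consist of the entries in rows $a_v$ and $a_v+R$. Row $a_u$ of $x^e$ always shares an entry $z$
  with row $\psi_e(a_u)$ of $x'$. If $e$ is satisfied, then $\psi_e(a_u)\in\{a_v,a_v+R\}$, so the
  two lists contain $z-x^e_{11}$ and $z-x'_{11}$, respectively. Thus all edges arising from $e$ are
  covered.

  Now suppose that the game has value at most $\varepsilon'$, and let $f$ be a labelling of the
  system. Put $f_w(x)=f(w,x^\circ)+x_{11}$, so that an edge is satisfied exactly when
  $f_u(x^e)=f_v(x')$. Adding a constant to all entries of $x$ adds the same constant to $f_w(x)$.
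  Hence the indicator function $F_w$ of $f_w^{-1}(0)$ has mean $1/q$. The distribution of $(x,x')$
  is invariant under adding a common constant, so the satisfied fraction of the edges arising from
  $e$ equals
  \[q\,\langle F_u^e,\mathcal N^{\otimes2R}F_v\rangle,\qquad\text{where }F_u^e(x)=F_u(x^e).\]
  The set $\Lambda_w=\{a\,:\,I_a^{\leq d}(F_w)\geq\zeta\}$ has at most $d/\zeta$ elements. Call $e$
  \emph{exceptional} if $\psi_e(\Lambda_u)\cap\Lambda_v\neq\emptyset$. Choose a random label from
  each nonempty $\Lambda_w$, and reduce the labels on the right modulo $R$. This satisfies each
  exceptional edge with probability at least $(\zeta/d)^2$. So the fraction of exceptional edges is
  at most $\varepsilon'(d/\zeta)^2\leq1/q$. For every other edge, Proposition~\ref{prop:DMR} bounds
  the satisfied fraction by
  \[q\bigl(q^{-2/(1+1/h)}+q^{-2}\bigr)\leq\frac{q^{2/h}+1}{q}\leq\frac9q.\]
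  Altogether, $f$ satisfies at most a fraction $10/q$ of the edges.
\end{proof}

To pay for the uncovered edges we make the graph sparse, as in~\cite{Man}. We do this
deterministically, by degree reduction with expanders as in~\cite{MR}.

\begin{lemma}\label{lem:sparse}
  Given a difference system over $\Z_q$ with $W$ vertices, it is NP-hard to distinguish whether the
  minimum total size of lists covering all edges is at most $(2h+1)W$ or at least $W\sqrt{q/12}$.
\end{lemma}
\begin{proof}
  There is a $D=D(q)$ such that, on any number of vertices, one can construct in polynomial time a
  $D$-regular multigraph whose nontrivial normalised eigenvalues have absolute value at most $1/q$.
  (Add loops to the expanders in~\cite[Section~2]{Din} and take a power.) Apply
  Lemma~\ref{lem:longcode} with $\varepsilon=D^{-2}$, and let $E$ be the edge set of the system. For
  each vertex $w$, put such a multigraph on the set $E_w$ of edges at $w$.

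  The new system has the $W=2\lvert E\rvert$ vertices $(w,e)$ with $e\in E_w$. For every $e=uv$,
  each of its $D$ neighbours $e'$ in $E_u$, and each of its $D$ neighbours $e''$ in $E_v$, we join
  $(u,e')$ to $(v,e'')$ by an edge with residue $g_e$. The new graph is $D^2$-regular.

  In case~(1), give $(w,e)$ the list of $w$. At most $\varepsilon D^2\lvert E\rvert=W/2$ edges remain
  uncovered, and two more labels suffice for each. The total size is at most $(2h+1)W$.

  In case~(2), consider any labelling of the new system. Let $\beta_w\in\mathbb R^{\Z_q}$ be the
  distribution of the label of $(w,e')$ for a random $e'\in E_w$, and let $\beta_{w,e}$ be its
  distribution for a random neighbour $e'$ of $e$ in $E_w$. Apply the eigenvalue bound to the
  indicator function of each label, and sum over the labels. This shows that the mean of
  $\lVert\beta_{w,e}-\beta_w\rVert_2^2$ over $e\in E_w$ is at most $q^{-2}$. Probability vectors
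  have Euclidean norm at most one, so by the Cauchy--Schwarz inequality the satisfied fraction is
  \[\mathop{\mathbb E}_{e=uv}\sum_{z\in\Z_q}\beta_{u,e}(z+g_e)\beta_{v,e}(z)
    \leq\mathop{\mathbb E}_{e=uv}\sum_{z\in\Z_q}\beta_u(z+g_e)\beta_v(z)+\frac2q\leq\frac{12}q.\]
  The last step holds because the second mean is the expected satisfied fraction for a random
  labelling of the old system.

  Now let lists of total size $KW$ cover all edges of the new system. By regularity, the mean of
  $\lvert A_u\rvert+\lvert A_v\rvert$ over its edges $uv$ is $2K$. Independent random labels from
  the lists satisfy $uv$ with probability at least
  $1/(\lvert A_u\rvert\lvert A_v\rvert)\geq4/(\lvert A_u\rvert+\lvert A_v\rvert)^2$. By Jensen's
  inequality the value is at least $1/K^2$, and hence $K\geq\sqrt{q/12}$.
\end{proof}

\subsection{Reduction to maintenance scheduling}
\begin{theorem}\label{thm:hard}
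  For every fixed set of $k\geq2$ paces there is a constant $c>0$ such that, for every sufficiently
  large fixed $\lambda$, it is NP-hard to approximate $\OPT$ within a factor
  $c\sqrt\lambda/\log\lambda$ on instances of flexibility at most $\lambda$.
\end{theorem}
\begin{proof}
  Choose a prime $q>\max\{2,\lvert c_2-c_1\rvert\}$ with $\lambda/2\leq q\leq\lambda$. Take a system
  from Lemma~\ref{lem:sparse}, identify its vertices with $1,\dots,W$, and put $M=2\kappa q$. For an
  edge $e=uv$, let $y_e\in\{0,\dots,q-1\}$ solve $(c_2-c_1)y_e\equiv g_e\pmod q$, and create the
  lattice job of width $q$ with base
  \[M\cdot(c_2u-c_1v,\ u-v)+(0,y_e).\]
  In classes $1$ and $2$, the choice $t$ for this job uses the indices
  \[M(c_2-c_1)u+(t-c_1y_e)\qquad\text{and}\qquad M(c_2-c_1)v+(t-c_2y_e).\]
  By~\eqref{eq:offset}, each index determines its vertex and its offset $t-c_iy_e$. As $t$ varies,
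  the two offsets run through all pairs of residues with difference $g_e$. So a selection that uses
  $N$ indices in classes $1$ and $2$ gives covering lists of total size at most $N$. Conversely,
  covering lists of total size $N$ give a selection that uses at most $2\kappa N$ indices in these
  classes. For $k=2$, Lemma~\ref{lem:lattice} shows that it is NP-hard to distinguish between
  \[\OPT\leq2\kappa(2h+1)W\qquad\text{and}\qquad\OPT\geq\tfrac12W\sqrt{q/12},\]
  and the ratio of these bounds has order $\sqrt\lambda/\log\lambda$.

  For $k\geq3$ we make the other classes cheap. Let $n$ be the number of jobs, and take the
  $n^{k-2}$ translates of the instance by the vectors $\sum_{i=3}^kx_iB^i\mathbf v_i$ with
  $x_3,\dots,x_k\in[n]$. Here $B>n\kappa C$ is an integer that exceeds the difference between any
  two indices which the untranslated jobs can use. Since $\pi_1(\mathbf v_i)$ and
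  $\pi_2(\mathbf v_i)$ are nonzero for $i\geq3$, the indices of two different translates are shifted
  against each other by a nonzero multiple of $B$ in both class $1$ and class $2$. So the translates
  share no index in these classes, and the lower bound above is multiplied by $n^{k-2}$.

  If all translates use the same selection, then the indices in a class $i\geq3$ do not depend on
  $x_i$, so there are at most $n\cdot n^{k-3}$ of them. The upper bound becomes
  $n^{k-2}(2\kappa(2h+1)W+k)$, and the ratio has the same order as before.
\end{proof}

\section{Conclusions and open problems}\label{sec:conclusion}
For every fixed set of velocities, the exponent of the optimal competitive ratio is the reciprocal
of a sum-difference exponent. In the bidirectional corridor the ratio is $\Theta(\sqrt\lambda)$, and
unless $\mathrm P=\mathrm{NP}$, no polynomial time offline algorithm improves on this by more than a
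factor $O(\log\lambda)$.

For three or more velocities, our offline bounds have the exponents $1/2$ and $1/\sigma$, which
differ. The reduction in Section~\ref{sec:offline} relies on the fact that any two crossing paths
determine a point at which a job can be placed, whereas three paths usually have no common point.
\begin{problem}
  For $k\geq3$, is the offline problem NP-hard to approximate within
  $\lambda^{1/\sigma-\varepsilon}$?
\end{problem}

The instances in Section~\ref{sec:lower} have $n=Sk^{S-1}$ jobs and need a very long corridor. In
terms of $n$ they give only the lower bound $\Omega(\log n)$.
\begin{problem}
  Determine the optimal competitive ratio as a function of the number of jobs, or of the number of
  paths that cross a given path.
\end{problem}

\end{document}
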